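\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath,amssymb,a4wide,amsthm,enumitem,hyperref}
\usepackage[utf8]{inputenc}
\usepackage{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\rset{\mathbb{R}}
\def\PE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\SK{\mathcal{S}_K}
\def\hSigma{\widehat{\Sigma}}
\DeclareMathOperator{\pow}{pow}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title[Optimality of plug-in whitening]{Plug-in whitening is asymptotically optimal for selecting randomly located effects in Gaussian multivariate linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the selection of the responses that carry an effect in a Gaussian linear model with $n$ observations, $q$ responses, a fixed number of predictors and an unknown error covariance matrix $\Sigma$. A common strategy is to estimate $\Sigma$ first and then to whiten. We prove that this strategy loses nothing to first order, whether or not $\Sigma$ can be estimated consistently. We assume that the $s$ effects are located at random, that $s\log q=o(\sqrt q)$ and $\log q=o(n)$, and that $\Sigma$ has a bounded diagonal and eigenvalues bounded away from zero. No structure is imposed on $\Sigma$. Given the effects and any procedure selecting at most $2s$ responses, we show that there is a covariance estimator for which whitened thresholding, with $1+\eps$ times the sample size and the signal energy, makes $o(s)$ false discoveries and is asymptotically at least as powerful at every such $\Sigma$. Hence, over any class of such matrices, the energy needed to recover all but a vanishing fraction of the support is $2V\log(q/s)$, where $V$ is the smallest error with which a typical response can be linearly predicted from the others after about $n$ observations. The estimator is not explicit in general. For a Wishart precision matrix we identify it and compute the threshold, including when $q>n$.
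\end{abstract}

\maketitle

\section{Introduction}

In many ``-omic'' experiments, thousands of responses are recorded on a moderate number of samples, and one looks for the few responses that are affected by the experimental conditions. The responses are usually correlated. The unaffected ones therefore carry information about the noise in the affected ones.

The simplest approach ignores this and thresholds each response separately. Its limits are well understood, see \citet{butucea} and \citet{gaostoev}. To do better one has to use the dependence, which must be learned from the same data.

We consider the model
\begin{equation}\label{eq:model}
Y=XB+E,
\end{equation}
where $Y$ is $n\times q$, the design $X$ is $n\times p$, and the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ unknown. The aim is to recover the set $S$ of the $s$ non null columns of $B$.

\citet{rothman} estimate $B$ and $\Sigma^{-1}$ jointly, and \citet{leeliu} study both joint and plug-in estimators. \citet{perrot} estimate $\Sigma$ from the residuals, whiten the data and apply the Lasso. They prove sign consistency for growing $q$ when $\Sigma$ and $\Sigma^{-1}$ are estimated at the rate $(nq)^{-1/2}$, and they observe large gains from whitening in simulations. Sharp constants are available when the dependence is known or can be estimated consistently: see \citet{halljin} and \citet{cailiuxia} for detection, and \citet{jijin} and \citet{jinzhang} for selection. The closest result is that of \citet{lizhong}. For randomly located effects, they show that the identification boundary is governed by the diagonal of $\Sigma^{-1}$, and they attain it when $\Sigma^{-1}$ is sparse enough to be estimated consistently.

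These results leave a basic question open. When $\Sigma$ cannot be estimated consistently, is it still right to estimate it and to plug it in? A selection procedure works in the far tails of the noise, at probabilities of order $s/q$. A nonlinear or fully Bayesian procedure can use the whole uncertainty about $\Sigma$ in these tails, whereas a plug-in procedure keeps a single matrix. For global tests against dense alternatives, \citet{wang} has shown that a single nonnegative quadratic form with estimated weights can indeed be strictly suboptimal.

We prove that for the selection of sparse, randomly located effects the answer is yes, under Assumptions \ref{A1}--\ref{A3} below. To describe the result, let $e_j$ be the $j$th basis vector of $\rset^q$. For a positive definite estimator $\hSigma$, put
\begin{equation}\label{eq:rho}
v_j(\hSigma)=\frac{\hSigma^{-1}e_j}{(\hSigma^{-1})_{jj}}
\qquad\textrm{and}\qquad
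\rho_j(\hSigma)=v_j(\hSigma)'\,\Sigma\,v_j(\hSigma).
\end{equation}
The vector $v_j(\hSigma)$ minimizes $v'\hSigma v$ among the vectors whose $j$th entry is $1$. Thus $\rho_j(\hSigma)$ is the mean squared error, on a new row of $E$, of the linear predictor of the $j$th coordinate from the others that $\hSigma$ prescribes. For the sample covariance matrix, its law is classical in array processing \citep{reed}.

Theorem~\ref{th1} shows that a plug-in rule finds the $j$th effect when $\|XB_{\bullet,j}\|^2$ exceeds
\[
2\rho_j(\hSigma)\log(q/s)
\]
by a factor $1+\eps$. Our main result, Theorem~\ref{th2}, is the converse: every selection procedure can be turned into a covariance estimator whose prediction errors account for all of its power, at all admissible $\Sigma$ simultaneously. To our knowledge, the earlier sharp lower bounds for this problem give $\Sigma$ to the statistician, so that they cannot measure the price of estimating it. Here this price is identified for every covariance model satisfying \ref{A3}.

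The converse has three steps. A test of very small level first yields a nonlinear predictor. Three further observations then make this predictor linear without increasing its risk. Finally, the $q$ linear predictors are merged into one covariance matrix. The first step is a large deviation counterpart of the approximate normality of random projections \citep{diaconis}, which \citet{reeves} applied to posterior distributions. The second averages derivatives, as in \citet{hardle}, but over a sphere spanned by the observations. The third uses the stabilization of a posterior distribution by a few extra observations, in the spirit of \citet{montanari}.

The rest of the paper proceeds as follows. Section~\ref{sec:theo} states the two theorems and their consequences, and treats the AR(1) and Wishart cases. Section~\ref{sec:num} gives some numerical values. The proofs are in Section~\ref{sec:proofs}, and the geometric lemma on which they rest is in Section~\ref{sec:lemmas}.

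\section{Theoretical results}\label{sec:theo}

All limits are taken as $q\to\infty$, and $\|\cdot\|$ is the Euclidean norm. Fix a constant $K\geq1$. We make the following assumptions.
\begin{enumerate}[label={\rm (A\arabic*)}]
\item\label{A1} The number $p$ is fixed, $X$ has rank $p$, and $\log q=o(n)$.
\item\label{A2} The set $S$ is uniform among the subsets of size $s\geq1$ of $\{1,\dots,q\}$ and is independent of $E$, with $s\log q=o(\sqrt q)$. Moreover $B_{\bullet,j}=b_j\one\{j\in S\}$, where the \emph{effects} $b_1,\dots,b_q$ are deterministic nonzero vectors of $\rset^p$ that do not depend on $\Sigma$.
\item\label{A3} The matrix $\Sigma$ belongs to
$\SK=\{\Sigma:\ \lambda_{\min}(\Sigma)\geq1/K,\ \max_j\Sigma_{jj}\leq K\}$.
\end{enumerate}
Assumption \ref{A3} allows the largest eigenvalue to diverge, as it does in factor models. Throughout, we write
\[
\lambda=\log(q/s),
\]
so that $(\log q)/2\leq\lambda\leq\log q$ for large $q$.

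A \emph{selector} is a subset $\widetilde S$ of $\{1,\dots,q\}$ computed from $Y$. Selectors and estimators may be randomized. The \emph{power} of a selector is the expected fraction of the effects that it finds, lists longer than $2s$ being counted as failures:
\[
\pow_\Sigma(\widetilde S)=\PE_\Sigma\Big[\frac{|\widetilde S\cap S|}{s}\,\one\{|\widetilde S|\leq2s\}\Big].
\]
We say that $\widetilde S$ \emph{recovers} $S$ if $|\widetilde S\,\triangle\,S|/s\to0$ in probability. For bounded $s$, this means that $\PP(\widetilde S=S)\to1$.

An orthogonal transformation of the rows, which depends only on $X$, turns $Y$ into a pair $(Z,D)$. The $p\times q$ matrix $Z$ has columns
\begin{equation}\label{eq:canonical}
Z_j=a_j\one\{j\in S\}+(E_0)_j,\qquad a_j=(X'X)^{1/2}b_j,\qquad\|a_j\|=\|Xb_j\|.
\end{equation}
The $p$ rows of $E_0$ and the $n-p$ rows of $D$ are independent $\mathcal N(0,\Sigma)$ vectors. We call such vectors \emph{noise rows}.

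\subsection{Case of a plug-in selector}

Fix $\eps\in(0,1)$ and let $\kappa=\sqrt\eps/2$. The \emph{plug-in selector} $\widehat S$ associated with an estimator $\hSigma$ is defined as follows.
\begin{itemize}
\item Compute $\hSigma$ from $m$ rows of $D$, and let $v_j=v_j(\hSigma)$. Set aside $p$ other rows, which form a matrix $E_1$. Let $\widehat\rho_j$ be the mean of $(v_j'z)^2$ over the remaining $n-2p-m$ rows $z$ of $D$.
\item Put $Z^{(1)}=Z+E_1/\kappa$ and $Z^{(2)}=Z-\kappa E_1$. Remove the very large effects: let $H=\{i:\|Z^{(1)}_i\|>\lambda\}$, and let $\widetilde Z$ have columns $Z^{(2)}_i-Z^{(1)}_i\one\{i\in H\}$.
\item Return
\[
\widehat S=H\cup\Big\{j:\ \|Z_j^{(1)}\|>\lambda^{1/4}\ \textrm{ and }\ \|\widetilde Zv_j\|^2>(2+\eps)\lambda\,\widehat\rho_j\Big\}.
\]
\end{itemize}
Up to scaling, $\widetilde Zv_j$ is the $j$th column of $\widetilde Z\hSigma^{-1}$, that is, the transformation of \citet{halljin}. The condition on $Z^{(1)}_j$ discards the spurious signals that it creates, like the cleaning step of \citet{jijin}. The randomized splitting of $Z$ is that of \citet{rasines}.

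\begin{theo}\label{th1}
Assume \ref{A1} and \ref{A2}. Let $\hSigma$ be any positive definite estimator computed from $m$ noise rows, where $(n-m)/\log q\to\infty$. Then, uniformly over $\Sigma\in\SK$ and over the effects, $\PE_\Sigma|\widehat S\setminus S|=o(s)$ and
\[
\pow_\Sigma(\widehat S)\geq\frac1q\sum_{j=1}^q\PP_\Sigma\Big(2(1+\eps)\lambda\,\rho_j(\hSigma)\leq\|Xb_j\|^2\Big)-o(1).
\]
\end{theo}

Theorem~\ref{th1} is proved in Section~\ref{sec:proofs}. It requires no consistency of $\hSigma$.

\subsection{Case of an arbitrary selector}

In the next theorem, the selector may know $s$, the effects, and any model for $\Sigma$.

\begin{theo}\label{th2}
Assume \ref{A1} and \ref{A2}, and fix $\eps\in(0,1)$. For any effects $b_1,\dots,b_q$ and any selector $\widetilde S$, there is an estimator $\hSigma$ with values in $\SK$, computed from $\lfloor(1+\eps)n\rfloor$ noise rows, such that, uniformly over $\Sigma\in\SK$,
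\[
\pow_\Sigma(\widetilde S)\leq\frac1q\sum_{j=1}^q\PP_\Sigma\Big(2\lambda\,\rho_j(\hSigma)\leq(1+\eps)\|Xb_j\|^2\Big)+o(1).
\]
\end{theo}

Applying Theorem~\ref{th2} and then Theorem~\ref{th1}, both with $\eps/3$ in place of $\eps$, shows that every selector is matched by a plug-in selector in a slightly larger experiment.

\begin{coro}\label{cor:complete}
Under the assumptions of Theorem~\ref{th2}, let $X_+$ be a design with at least $(1+\eps)n$ rows and $X_+'X_+\succeq(1+\eps)X'X$. For any effects and any selector $\widetilde S$ for the design $X$, there is a plug-in selector $\widehat S$ for the design $X_+$ such that, with the same effects and uniformly over $\Sigma\in\SK$,
\[
\PE_\Sigma|\widehat S\setminus S|=o(s)\qquad\textrm{and}\qquad\pow_\Sigma(\widehat S)\geq\pow_\Sigma(\widetilde S)-o(1).
\]
\end{coro}

The two theorems also give the minimax threshold of any class $\mathcal C=\mathcal C_q\subset\SK$. Say that a level $V=V_q$ is \emph{attainable from $m$ rows on $\mathcal C$} if some estimator computed from $m$ noise rows satisfies
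\[
\sup_{\Sigma\in\mathcal C}\ \frac1q\sum_{j=1}^q\PP_\Sigma\big(\rho_j(\hSigma)>V\big)\to0.
\]

\begin{coro}\label{cor:threshold}
Assume \ref{A1} and \ref{A2}, let $\mathcal C\subset\SK$ and fix $\eps\in(0,1)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $V$ is attainable from $\lfloor(1-\eps)n\rfloor$ rows on $\mathcal C$ and $\min_j\|Xb_j\|^2\geq2(1+\eps)V\log(q/s)$, then a plug-in selector recovers $S$ uniformly over $\mathcal C$.
\item If $\max_j\|Xb_j\|^2\leq2V\log(q/s)$ and some selector recovers $S$ uniformly over $\mathcal C$, then $(1+\eps)V$ is attainable from $\lfloor(1+\eps)n\rfloor$ rows on $\mathcal C$.
\end{enumerate}
\end{coro}

Indeed, (i) is a special case of Theorem~\ref{th1}, and (ii) follows from Theorem~\ref{th2} because recovery forces the power to tend to $1$.

\begin{remark}
Attainability involves neither $X$ nor $s$. Up to the factors $1\pm\eps$, the price of not knowing $\Sigma$ is therefore the same for all the designs and sparsity levels allowed by \ref{A1} and \ref{A2}. The corollary also identifies the loss by which a covariance estimator should be judged when it is meant for selection: the prediction errors \eqref{eq:rho}.
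\end{remark}

\begin{remark}
The estimator of Theorem~\ref{th2} depends on the selector and on the effects. It comes from a minimax argument, and we make no claim about its computational cost. We do not claim that the whitened Lasso attains the threshold. Adversarial supports, exact recovery with unbounded $s$ and the regime $n=O(\log q)$ are not covered.
\end{remark}

The proof of Theorem~\ref{th2} rests on three propositions, all proved in Section~\ref{sec:proofs}. In the first and the third, $\Sigma$ is drawn from a finitely supported prior on $\SK$, and $\PP$ and $\PE$ include this draw. For a given $j$, we write $(y,x)$ for a new noise row, $y$ being its $j$th coordinate and $x$ the vector of the others.

\begin{prop}\label{prop:test}
Fix $\delta\in(0,1)$, and let $L$ be an integer with $L/\lambda\to\infty$. Let $3/(4K)\leq V\leq2K$, and let $a\in\rset^p$ satisfy $\|a\|^2\leq2(1-\delta)\lambda V$. Let $\psi(D,Z)\in[0,1]$ be a test such that
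\[
\PE\,\psi(D,E_0)\leq e^{-(1-\delta/4)\lambda}.
\]
From $D$ and $L$ further noise rows one can construct a randomized smooth function $g:\rset^{q-1}\to\rset$, with bounded gradient and $|g|\leq L^{1/8}$, that has the following property. There is an event $\mathcal G$, determined by $(D,\Sigma)$, such that
\[
\PP(\mathcal G)\geq\PE\,\psi(D,E_0+ae_j')-o(1)
\quad\textrm{and}\quad
\PE\big[(y-g(x))^2\mid D,\Sigma\big]\leq V+o(1)\ \textrm{ on }\mathcal G.
\]
The terms $o(1)$ are uniform in the prior, $j$, $V$, $a$ and $\psi$.
\end{prop}

The second proposition holds in every dimension, and its construction does not use the covariance matrix of $x$.

\begin{prop}\label{prop:linear}
Let $(y,x)$ be a nondegenerate centered Gaussian vector, and let $g$ be smooth and bounded, with bounded gradient. Let $x_1,x_2,x_3$ be independent copies of $x$, independent of $(y,x)$, and put
\[
\widehat w=\int\nabla g(u_1x_1+u_2x_2+u_3x_3)\,du,
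\]
where $du$ is the uniform probability on the unit sphere of $\rset^3$. Then
\[
\PE(y-\widehat w'x)^2\leq\PE(y-g(x))^2.
\]
\end{prop}

We write $\|v\|_\Sigma=(v'\Sigma v)^{1/2}$.

\begin{prop}\label{prop:mean}
For all positive integers $N$ and $M$ there is $N^*\leq N+M^2$ such that the posterior mean $\hSigma$ of $\Sigma$ given $N^*$ noise rows has the following property. Suppose that, for each $j$, a possibly randomized vector $\widehat v_j$ is computed from the first $N$ rows, has $j$th entry $1$, and satisfies $\PE\|\widehat v_j\|_\Sigma^2\leq Q$. Then
\[
\frac1q\sum_{j=1}^q\PE\Big(\rho_j(\hSigma)^{1/2}-\|\widehat v_j\|_\Sigma\Big)_+\leq\sqrt{6K/M}+\sqrt{8Q/M}.
\]
\end{prop}

\subsection{The AR(1) and Wishart cases}

\subsubsection{Consistent estimators}

Let $\tau_j^2=1/(\Sigma^{-1})_{jj}$. We always have $\rho_j(\hSigma)\geq\tau_j^2$. If $(1-\eta)\Sigma\preceq\hSigma\preceq(1+\eta)\Sigma$, the minimizing property of $v_j(\hSigma)$ gives
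\[
\rho_j(\hSigma)\leq\frac{1+\eta}{1-\eta}\,\tau_j^2.
\]
On $\SK$, consistency in operator norm at any rate thus yields the threshold $2\tau_j^2\log(q/s)$, which agrees with the boundary of \citet{lizhong}.

Consider the AR(1) model of \citet{perrot}, with a fixed parameter $|\phi_1|<1$ and unit innovation variance. Their estimator is consistent, $\tau_j^2=1/(1+\phi_1^2)$ for $1<j<q$, and $\Sigma_{jj}=1/(1-\phi_1^2)$. Compared with $\hSigma=I$, whitening divides $\rho_j$ by $(1+\phi_1^2)/(1-\phi_1^2)$, and no selector has a lower threshold.

\subsubsection{Unstructured covariance matrices}

We now take a precision matrix with uniformly distributed eigenvectors. Probabilities in the next statement include the draw of $\Sigma$.

\begin{prop}\label{prop:wishart}
Assume \ref{A1} and \ref{A2}. Let $\Sigma^{-1}$ have the Wishart distribution $W_q(\nu,I/\nu)$, independently of $S$, where $\nu$ is known and $\nu\geq(1+c)q$ for a constant $c>0$. Fix $\eps\in(0,1)$ and let
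\[
V^*=\frac{\nu+n}{\nu+n-q}.
\]
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\min_j\|Xb_j\|^2\geq2(1+\eps)V^*\log(q/s)$, then $S$ is recovered by a plug-in selector with $\hSigma$ proportional to $\nu I+D_1'D_1$, where $D_1$ consists of the rows of $D$ used for estimation.
\item If $\max_j\|Xb_j\|^2\leq2(1-\eps)V^*\log(q/s)$, then the power of every selector, averaged over $\Sigma$, tends to $0$.
\end{enumerate}
\end{prop}

Proposition~\ref{prop:wishart} is proved in Section~\ref{sec:proofs}.

\begin{remark}
Here $\tau_j^2\approx1$ and $\Sigma_{jj}\approx\nu/(\nu-q)$. When $n$ and $\nu$ are proportional to $q$, the level $V^*$ lies strictly between these two values. Whitening then helps, even if $q>n$, but no procedure reaches the threshold for a known $\Sigma$.
\end{remark}

\section{Numerical illustration}\label{sec:num}

The values in this section are evaluations of limiting formulas, not simulations. In the AR(1) case, the factor $(1+\phi_1^2)/(1-\phi_1^2)$ equals $1.67$ for $\phi_1=0.5$ and $19.5$ for $\phi_1=0.95$. These are the two values of $\phi_1$ in the experiments of \citet{perrot}.

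For the Wishart case with $\nu=1.1\,q$, the table gives the limit of $\rho_j(\hSigma)$. For the sample covariance matrix, this limit is $n/(n-q)$ when $n>q$ \citep{reed}.

\begin{center}
\begin{tabular}{lcccc}
\hline
$n/q$ & $0.1$ & $0.5$ & $1$ & $2$\\
\hline
No whitening & $11$ & $11$ & $11$ & $11$\\
Sample covariance matrix & -- & -- & -- & $2$\\
Optimal level $V^*$ & $6$ & $2.67$ & $1.91$ & $1.48$\\
Known $\Sigma$ & $1$ & $1$ & $1$ & $1$\\
\hline
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th1}]
The noise matrices $\xi=E_0+E_1/\kappa$ and $E_0-\kappa E_1$ of $Z^{(1)}$ and $Z^{(2)}$ are uncorrelated, hence independent. The entries of $\xi$ have bounded variances. The event $\mathcal A=\{\max_i\|\xi_i\|\leq\lambda\}$ therefore satisfies $\PP(\mathcal A^c)=o(q^{-2})$.

On $\mathcal A$ we have $H\subset S$, and
\[
\widetilde Z_i=\widetilde a_i\one\{i\in S\}+(E_0-\kappa E_1)_i,
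\qquad
\widetilde a_i=\begin{cases}a_i&\textrm{if }\|a_i+\xi_i\|\leq\lambda,\\-\xi_i&\textrm{otherwise.}\end{cases}
\]
The vectors $\widetilde a_i$ do not depend on $S$, and $\|\widetilde a_i\|\leq2\lambda$. Write $\rho_j=\rho_j(\hSigma)$. Then
\begin{equation}\label{eq:decomp}
\widetilde Zv_j=\widetilde a_j\one\{j\in S\}+\sum_{i\in S\setminus\{j\}}(v_j)_i\,\widetilde a_i+\sqrt{(1+\kappa^2)\rho_j}\;\zeta_j,
\end{equation}
where $\zeta_j$ is standard Gaussian in $\rset^p$ given $(\xi,S,\hSigma)$.

Let us bound the sum in \eqref{eq:decomp}, conditionally on $\xi$, on $\hSigma$ and on whether $j\in S$. Put $c_i=|(v_j)_i|/\sqrt{\rho_j}$. Since $\lambda_{\min}(\Sigma)\geq1/K$, we have $\sum_ic_i^2\leq K$. At most $K\lambda^4$ indices satisfy $c_i>\lambda^{-2}$, and $S\setminus\{j\}$ contains one of them with probability at most $2K\lambda^4s/q$. The other indices contribute at most $\sqrt{\rho_j}$ times
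\[
\sum_{i\in S\setminus\{j\}}2\lambda c_i\one\{c_i\leq\lambda^{-2}\}.
\]
The terms of this sum lie in $[0,2/\lambda]$. Its mean $\overline m$ is at most $2\lambda s\sqrt{Kq}/(q-1)$, which tends to $0$ by \ref{A2}. The Chernoff bound holds for sampling without replacement \citep[Theorem~4]{hoeffding}, so the sum exceeds $1$ with probability at most $(e\overline m)^{\lambda/2}=o(q^{-2})$. Hence
\begin{equation}\label{eq:bias}
\Big\|\sum_{i\in S\setminus\{j\}}(v_j)_i\,\widetilde a_i\Big\|\leq\sqrt{\rho_j}
\end{equation}
except with conditional probability $O(\lambda^4s/q)$.

The ratio $\widehat\rho_j/\rho_j$ is a normalized chi-square variable with $n-2p-m$ degrees of freedom. For each fixed $\eta>0$, it lies in $[1-\eta,1+\eta]$ except with probability $o(q^{-2})$.

Suppose that $j\notin S$. Since $2+\eps>2(1+\kappa^2)$, we may choose $\eta$ so small that, for some $c>0$,
\[
\PP(j\in\widehat S\mid j\notin S)\leq e^{-(1+c)\lambda}+\PP\big(\|\xi_j\|>\lambda^{1/4}\big)\,O(\lambda^4s/q)+o(q^{-2})=o(s/q).
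\]
The first term covers the case where \eqref{eq:bias} holds, and the second the case where it fails. Summing over $j$ gives $\PE|\widehat S\setminus S|=o(s)$, and in particular $\PP(|\widehat S|>2s)\to0$.

Suppose now that $j\in S$ and $\|a_j\|^2\geq2(1+\eps)\lambda\rho_j$. As $\rho_j\geq1/K$, we have $\|Z_j^{(1)}\|>\lambda^{1/4}$ except with probability $o(1)$. Either $j\in H$, or $\widetilde a_j=a_j$. In the latter case, \eqref{eq:decomp} and \eqref{eq:bias} give
\[
\|\widetilde Zv_j\|/\sqrt{\rho_j}\geq\sqrt{(2+2\eps)\lambda}-O_P(1).
\]
In both cases $j\in\widehat S$ except with probability $o(1)$. Averaging over $j$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
Put $\tau^2=1/(2K)$, $r^2=V-\tau^2$ and $R^2=2K$. For $z\in\rset^L$, let $\|z\|_L=\|z\|/\sqrt L$.

\emph{Step 1: a short list of candidates.}
Let $F$ be the matrix of the $L$ further rows, $F_j$ its $j$th column and $F_{-j}$ the other columns. Given $(\Sigma,F_{-j})$, the vector $F_j$ is Gaussian with covariance $\tau_j^2I$, and $\tau_j^2\geq1/K$. On an enlarged probability space we can thus write
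\[
F_j=W+\tau\zeta,
\]
where $\zeta$ is standard Gaussian and independent of $(\Sigma,D,F_{-j},W)$. Given $\Sigma$, the coordinates of $W$ are i.i.d.\ centered Gaussian variables with variance at most $K$. Hence $\PP(\|W\|_L>R)=o(1)$.

Let $\mu$ be the conditional law of $W$ given $(D,F_{-j})$. Lemma~\ref{lem:dichotomy} associates with $\mu$ a list $\mathcal L$ of at most $e^{C\lambda}$ points. Let $\mathcal E$ be the event that alternative (i) of the lemma fails. Both $\mathcal L$ and $\mathcal E$ are determined by $(D,F_{-j})$.

\emph{Step 2: the test has no power on $\mathcal E$.}
Let $U$ be an independent, uniformly distributed $L\times p$ matrix with orthonormal columns. Then $(\Sigma,D,U'F)$ has the law of $(\Sigma,D,E_0)$. Put $\psi_1=\psi(D,U'F+ae_j')$.

Given $(D,F_{-j},U)$, the test is a function of the $j$th column of its second argument only. The vector $U'F_j$ has the conditional density $f_U$ of Lemma~\ref{lem:dichotomy}, and $f_U\leq(2\pi\tau^2)^{-p/2}$. On $\mathcal E$, alternative (ii) holds. Outside a set of matrices $U$ of probability $o(1)$, it gives
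\[
f_U(z-a)\leq(2\pi\tau^2)^{-p/2}e^{(1-\delta/2)\lambda}f_U(z)\qquad\textrm{whenever }\|z-a\|\leq\lambda^{1/4}.
\]
Integrating the test against this inequality, we obtain
\begin{equation}\label{eq:nopower}
\PE[\psi_1\one_{\mathcal E}]\leq o(1)+\PP\big(\|U'F_j\|>\lambda^{1/4}\big)+(2\pi\tau^2)^{-p/2}e^{(1-\delta/2)\lambda}\,\PE\,\psi(D,E_0)=o(1).
\end{equation}

\emph{Step 3: the event $\mathcal G$.}
Let $\beta=\PE[\psi_1\mid D,\Sigma]$ and $h=\PE[\psi_1\mid D,\Sigma,F]$. Take $\lfloor L/p\rfloor$ disjoint groups of $p$ columns in an independent Haar orthogonal matrix of size $L$, and compute $\psi_1$ with each group in place of $U$. Given $(D,\Sigma)$, these values are i.i.d.\ with mean $\beta$. Given $(D,\Sigma,F)$, their average has mean $h$. By Jensen's inequality, $\PE(h-\beta)^2\leq1/\lfloor L/p\rfloor$. Since $\PE[h\one_{\mathcal E}]=\PE[\psi_1\one_{\mathcal E}]$, it follows from \eqref{eq:nopower} that $\PE[\beta\one_{\mathcal E}]=o(1)$.

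Let $\mathcal B$ be the event that $\|W-c\|_L\geq r$ for all $c\in\mathcal L$. By alternative (i),
\[
\PP(\mathcal B\setminus\mathcal E)\leq1/\lambda+\PP(\|W\|_L>R)=o(1).
\]
Therefore $\PE[\beta\,\PP(\mathcal B\mid D,\Sigma)]\leq\omega$ for a positive sequence $\omega\to0$, uniform in the prior, $j$, $V$, $a$ and $\psi$. Define
\[
\mathcal G=\big\{\PP(\mathcal B\mid D,\Sigma)\leq\sqrt\omega\big\}.
\]
Then $\PE[\beta\one_{\mathcal G^c}]\leq\sqrt\omega$, and so $\PP(\mathcal G)\geq\PE\beta-\sqrt\omega$.

\emph{Step 4: aggregation of the list.}
Let $T=\min\{\omega^{-1/8},(L/\lambda)^{1/8}\}$, and let a bar denote coordinatewise truncation to $[-T,T]$. Let $\mathcal L_0=\mathcal L\cup\{0\}$ and write $F_j=(y_1,\dots,y_L)'$. Outside $\mathcal B$, we can choose $c\in\mathcal L$ with $\|W-c\|_L<r$ without looking at $\zeta$. Since truncation is a contraction, we have on $\mathcal G$
\begin{equation}\label{eq:bestexpert}
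\PE\Big[\min_{c\in\mathcal L_0}\|\overline{F_j}-\overline c\|_L^2\ \Big|\ D,\Sigma\Big]\leq r^2+\tau^2+4T^2\sqrt\omega=V+o(1).
\end{equation}

Let $\widehat y_i$ be the average of the numbers $\overline c_i$, $c\in\mathcal L_0$, with weights proportional to
\[
\exp\Big(-\frac1{8T^2}\sum_{l<i}(\overline y_l-\overline c_l)^2\Big).
\]
The function $t\mapsto\exp(-t^2/(8T^2))$ is concave on $[-2T,2T]$. At step $i$, the total weight is thus multiplied by at most $\exp(-(\overline y_i-\widehat y_i)^2/(8T^2))$. This gives the classical bound \citep[Section~3.3]{cesa}
\begin{equation}\label{eq:regret}
\frac1L\sum_{i=1}^L(\overline y_i-\widehat y_i)^2\leq\min_{c\in\mathcal L_0}\|\overline{F_j}-\overline c\|_L^2+\frac{8T^2\log|\mathcal L_0|}{L}.
\end{equation}
The last term is $O(T^2\lambda/L)=o(1)$. Moreover,
\[
(y_i-\widehat y_i)^2\leq(\overline y_i-\widehat y_i)^2+4y_i^2\one\{|y_i|>T\},
\]
and the last term has mean $o(1)$ uniformly over $\SK$.

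Draw an index $i_0$ uniformly in $\{1,\dots,L\}$. The prediction $\widehat y_{i_0}$ depends on $D$, $F_{-j}$ and $y_1,\dots,y_{i_0-1}$, but not on $y_{i_0}$. Let $g(x)$ be its value when row $i_0$ of $F_{-j}$ is replaced by $x$. Given $\Sigma$, row $i_0$ of $F$ is a noise row independent of the function $g$. By \eqref{eq:bestexpert} and \eqref{eq:regret}, we have on $\mathcal G$
\[
\PE\big[(y-g(x))^2\mid D,\Sigma\big]=\frac1L\sum_{i=1}^L\PE\big[(y_i-\widehat y_i)^2\mid D,\Sigma\big]\leq V+o(1).
\]
Also $|g|\leq T\leq L^{1/8}$.

Finally, convolve $g$ with a Gaussian kernel. The result is smooth, is bounded by $T$, and has a bounded gradient. It converges to $g$ almost everywhere as the bandwidth tends to $0$. By dominated convergence and Markov's inequality, a small enough bandwidth changes the conditional risk by at most $1/q$ outside an event of probability $1/q$. We remove this event from $\mathcal G$.
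\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The quantity $\widehat w'x$ is unchanged by an invertible linear change of coordinates in $x$. We may thus assume that $x$ is standard Gaussian. Write $y=w_*'x+\epsilon$ with $\epsilon$ independent of $x$.

Let $g=\sum_{l\geq0}g_l$ be the Hermite expansion of $g$, where $g_l$ has degree $l$, and let $\gamma_l=\PE g_l(x)^2$. Gaussian integration by parts gives $g_1(x)=\overline w'x$, where $\overline w=\PE\nabla g(x)$. By orthogonality,
\begin{equation}\label{eq:riskg}
\PE(y-g(x))^2=\PE\epsilon^2+\|w_*-\overline w\|^2+\sum_{l\neq1}\gamma_l.
\end{equation}

For a unit vector $u$, the vector $x_u=u_1x_1+u_2x_2+u_3x_3$ is standard Gaussian. Hence $\PE\widehat w=\overline w$. For two unit vectors $u$ and $\tilde u$, the cross-covariance of $x_u$ and $x_{\tilde u}$ is $tI$ with $t=u'\tilde u$. The coordinates of $\nabla g_l$ lie in the Hermite space of degree $l-1$, and $\PE\|\nabla g_l(x)\|^2=l\gamma_l$. Mehler's formula therefore gives
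\[
\PE\big[(\nabla g(x_u)-\overline w)'(\nabla g(x_{\tilde u})-\overline w)\big]=\sum_{l\geq2}l\,t^{l-1}\gamma_l.
\]
The series converges absolutely and uniformly in $t$, because $\sum_ll\gamma_l=\PE\|\nabla g(x)\|^2<\infty$.

When $u$ and $\tilde u$ are independent and uniform on the sphere of $\rset^3$, the variable $t$ is uniform on $[-1,1]$. The mean of $l\,t^{l-1}$ is then $1$ for odd $l$ and $0$ for even $l$. Thus
\[
\PE(y-\widehat w'x)^2=\PE\epsilon^2+\|w_*-\overline w\|^2+\PE\|\widehat w-\overline w\|^2
=\PE\epsilon^2+\|w_*-\overline w\|^2+\sum_{l\geq3,\ l\ \mathrm{odd}}\gamma_l,
\]
which is at most \eqref{eq:riskg}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
For $0\leq t\leq M$, let $\mathcal F_t$ be generated by the first $N+tM$ rows and by the auxiliary randomization. The latter does not affect the posterior. The matrix $\Sigma_t=\PE[\Sigma\mid\mathcal F_t]$ belongs to the convex set $\SK$. Put
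\[
v_{j,t}=v_j(\Sigma_t)\qquad\textrm{and}\qquad r_{j,t}=v_{j,t}'\Sigma_tv_{j,t}\in[0,K].
\]
Since $\Sigma_{t+1}v_{j,t+1}$ is proportional to $e_j$, every vector $v$ with $j$th entry $1$ satisfies
\begin{equation}\label{eq:pythagoras}
v'\Sigma_{t+1}v=r_{j,t+1}+(v-v_{j,t+1})'\Sigma_{t+1}(v-v_{j,t+1}).
\end{equation}
Take $v=v_{j,t}$ and then expectations. This gives $\PE\|v_{j,t}-v_{j,t+1}\|_\Sigma^2=\PE r_{j,t}-\PE r_{j,t+1}$. The right-hand side telescopes in $t$, so there is $t<M$ such that
\begin{equation}\label{eq:stable}
\frac1q\sum_{j=1}^q\PE\|v_{j,t}-v_{j,t+1}\|_\Sigma^2\leq\frac KM.
\end{equation}
We take $\hSigma=\Sigma_{t+1}$. This choice does not depend on the vectors $\widehat v_j$.

Let $\sd$ denote the conditional standard deviation given $\mathcal F_{t+1}$. If $v$ is $\mathcal F_t$-measurable, let $\widehat\sigma(v)$ be the root mean square of $v'z$ over the next $M$ rows $z$. It is $\mathcal F_{t+1}$-measurable, and
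\[
\PE\big(\widehat\sigma(v)-\|v\|_\Sigma\big)^2\leq\PE\|v\|_\Sigma^2\ \PE\big(\chi^2_M/M-1\big)^2=\frac2M\,\PE\|v\|_\Sigma^2.
\]
Put $\alpha_j=\|v_{j,t+1}\|_\Sigma=\rho_j(\hSigma)^{1/2}$ and $\widehat\alpha_j=\|\widehat v_j\|_\Sigma$. Approximating $\widehat\alpha_j$ by $\widehat\sigma(\widehat v_j)$ and $\alpha_j$ by $\widehat\sigma(v_{j,t})$, and using \eqref{eq:stable}, we get
\[
\PE\sd(\widehat\alpha_j)^2\leq\frac{2Q}M\qquad\textrm{and}\qquad\frac1q\sum_{j=1}^q\PE\sd(\alpha_j)^2\leq\frac{6K}M.
\]
By Jensen's inequality and \eqref{eq:pythagoras},
\[
\PE[\alpha_j\mid\mathcal F_{t+1}]\leq r_{j,t+1}^{1/2}\leq\PE[\widehat\alpha_j^2\mid\mathcal F_{t+1}]^{1/2}\leq\PE[\widehat\alpha_j\mid\mathcal F_{t+1}]+\sd(\widehat\alpha_j).
\]
Hence $\PE(\alpha_j-\widehat\alpha_j)_+\leq\PE\sd(\alpha_j)+2\,\PE\sd(\widehat\alpha_j)$. The result follows by averaging over $j$ and applying the Cauchy--Schwarz inequality.
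\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Let $V_j=\|a_j\|^2/(2\lambda)$, $m=\lfloor(1+\eps)n\rfloor$ and $L=\lceil\sqrt{n\log q}\,\rceil$. Then $L/\lambda\to\infty$ and $L=o(n)$. In Steps 1 to 3, $\Sigma$ is drawn from a finitely supported prior on $\SK$, and the terms $o(1)$ are uniform in this prior.

\emph{Step 1: from the selector to tests.}
Given $(D,Z)$, draw a uniform subset of size $s-1$ of $\{1,\dots,q\}\setminus\{j\}$. Add $a_i$ to the column $Z_i$ for each $i$ in this subset, and run the selector. Let $\psi_j(D,Z)$ be the probability that the output contains $j$ and has at most $2s$ elements. Since the effects do not depend on $\Sigma$, neither does the function $\psi_j$. By \eqref{eq:canonical},
\begin{equation}\label{eq:powpsi}
\PE\pow_\Sigma(\widetilde S)=\frac1q\sum_{j=1}^q\beta_j,\qquad\beta_j=\PE\,\psi_j(D,E_0+a_je_j').
\end{equation}

Consider also the experiment whose support $S_0$ is a uniform subset of size $s-1$ of $\{1,\dots,q\}$. In this experiment,
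\[
\sum_{j=1}^q\PP(j\notin S_0)\,\PE\,\psi_j(D,E_0)\leq\PE\big[|\widetilde S|\,\one\{|\widetilde S|\leq2s\}\big]\leq2s.
\]
The average over $j$ of $\PE\,\psi_j(D,E_0)$ is thus at most $4e^{-\lambda}$. Define $\delta$ by $1-\delta=(1+\eps/4)^{-1}$, and call $j$ \emph{regular} if $\PE\,\psi_j(D,E_0)\leq e^{-(1-\delta/4)\lambda}$. All but a fraction $4e^{-\delta\lambda/4}$ of the indices are regular.

\emph{Step 2: from tests to linear predictors.}
Fix an integer $J$. Let $j$ be regular with $V_j<K$, and put
\[
V_j^+=\max\{(1+\eps/4)V_j,\ 3/(4K)\}.
\]
Apply Proposition~\ref{prop:test} with $\psi=\psi_j$, $a=a_j$ and $V=V_j^+$. Then apply Proposition~\ref{prop:linear}, conditionally on $g$ and $\Sigma$, with three more noise rows. Let $\widehat v_j$ be the vector with $j$th entry $1$ and other entries $-\widehat w$. There is an event $\mathcal G_j$ with $\PP(\mathcal G_j)\geq\beta_j-o(1)$ such that
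\[
\PE\big[\|\widehat v_j\|_\Sigma^2\mid D,\Sigma\big]\leq V_j^++o(1)\ \textrm{ on }\mathcal G_j,
\qquad\textrm{and}\qquad
\PE\|\widehat v_j\|_\Sigma^2\leq2K+2L^{1/4}.
\]

Repeat the construction $J$ times, with the same $D$ and independent groups of $L+3$ further rows. The same groups serve for all $j$. The resulting vectors $\widehat v_j^{(1)},\dots,\widehat v_j^{(J)}$ are i.i.d.\ given $(D,\Sigma)$. By Markov's inequality,
\begin{equation}\label{eq:boost}
\PP\Big(\min_{l\leq J}\|\widehat v_j^{(l)}\|_\Sigma^2\leq(1+\eps/4)V_j^+\Big)\geq\beta_j-(1+\eps/4)^{-J}-o(1).
\end{equation}
For all the other indices $j$, put $\widehat v_j^{(l)}=e_j$ and $V_j^+=K$. Then \eqref{eq:boost} holds trivially, because $\Sigma_{jj}\leq K$.

\emph{Step 3: from linear predictors to a covariance estimator.}
Apply Proposition~\ref{prop:mean} to each of the $J$ families, with $N=n-p+J(L+3)$, $M=\lfloor\sqrt L\rfloor$ and $Q=2K+2L^{1/4}$. Its bound tends to $0$, and the posterior mean $\hSigma$ uses at most $m$ rows for large $q$.

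The set $\SK$ is compact, and each $\rho_j$ is continuous in the pair $(\hSigma,\Sigma)$. There is thus a finite set $\mathcal N\subset\SK$, independent of the prior, such that rounding $\hSigma$ to $\mathcal N$ changes every $\rho_j$ by at most $1/q$. We perform this rounding.

The numbers $V_j^+$ lie in $[3/(4K),2K]$. Hence \eqref{eq:powpsi} and \eqref{eq:boost} give
\[
\frac1q\sum_{j=1}^q\PP\big(\rho_j(\hSigma)\leq(1+\eps/3)V_j^+\big)\geq\PE\pow_\Sigma(\widetilde S)-(1+\eps/4)^{-J}-o(1).
\]
For a regular $j$, the event on the left implies $\rho_j(\hSigma)\leq(1+\eps)V_j$. This is clear if $V_j\geq K$. If $V_j<K$, note that $\rho_j(\hSigma)\geq1/K$, while $(1+\eps/3)\cdot3/(4K)<1/K$. The event therefore forces $V_j^+=(1+\eps/4)V_j$, and $(1+\eps/3)(1+\eps/4)\leq1+\eps$.

Define
\[
\Phi(\hSigma,\Sigma)=\frac1q\sum_{j=1}^q\PP_\Sigma\big(\rho_j(\hSigma)\leq(1+\eps)V_j\big)-\pow_\Sigma(\widetilde S).
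\]
As $J$ is arbitrary, we have proved that
\begin{equation}\label{eq:bayes}
\liminf_{q\to\infty}\ \inf_\Pi\ \sup_{\hSigma}\int\Phi(\hSigma,\Sigma)\,d\Pi(\Sigma)\geq0.
\end{equation}
Here $\Pi$ ranges over the finitely supported priors on $\SK$, and $\hSigma$ over the randomized estimators with values in $\mathcal N$ that use $m$ rows.

\emph{Step 4: removing the prior.}
Such an estimator is a measurable map from $\rset^{m\times q}$ to the simplex of probabilities on $\mathcal N$. These maps form a convex, weak-$*$ compact subset of $L^\infty(\rset^{m\times q})^{\mathcal N}$. The data have a Lebesgue density, so the integral in \eqref{eq:bayes} is a weak-$*$ continuous affine function of the estimator. It is also affine in $\Pi$.

The minimax theorem of \citet{fan} applies to a function on a product of two convex sets that is affine in each variable and continuous in one variable, which ranges over a compact set. It allows us to exchange the infimum and the supremum in \eqref{eq:bayes}. There is thus an estimator such that $\Phi(\hSigma,\Sigma)\geq-o(1)$ uniformly over $\Sigma\in\SK$, which is the claim.
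\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wishart}]
The singular values of a $\nu\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt\nu$ with probability at least $1-2e^{-t^2/2}$ \citep[Section~7.3]{vershynin}. Hence $\PP(\Sigma\in\SK)\to1$ for some $K=K(c)$, and Theorems~\ref{th1} and~\ref{th2} may be averaged over $\Sigma$.

Let $D_1$ consist of $m$ noise rows, and let $\Psi=\nu I+D_1'D_1$. Given $D_1$, the matrix $\Sigma^{-1}$ has the law $W_q(\nu+m,\Psi^{-1})$. Let $w_*$, $w_\Psi$ and $w$ be the coefficients of the regression of coordinate $j$ on the others under $\Sigma$, $\Psi$ and an arbitrary estimator $\hSigma$ computed from $D_1$. Let $\Sigma_-$ and $\Psi_-$ be obtained by deleting row and column $j$. Then
\[
\rho_j(\hSigma)=\tau_j^2+(w-w_*)'\Sigma_-(w-w_*).
\]
By the partition theorem for Wishart matrices \citep[Theorem~3.2.10]{muirhead}, the following holds given $D_1$. The matrix $\Sigma_-^{-1}$ has the law $W_{q-1}(\nu+m-1,\Psi_-^{-1})$ and is independent of $(w_*,\tau_j)$. Given also $\tau_j$, the vector $w_*$ is $\mathcal N(w_\Psi,\tau_j^2\Psi_-^{-1})$.

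The Gaussian measure of a translate of an ellipsoid is largest when it is centered at the mean \citep{anderson}. Thus $\rho_j(\hSigma)$ is stochastically larger than $\rho_j(\Psi)$. By the law of Hotelling's statistic, $\rho_j(\Psi)/\tau_j^2$ is distributed as $1+\chi^2_{q-1}/\chi^2_{\nu+m-q+1}$, with independent chi-square variables. Since $\tau_j^2$ is distributed as $\nu/\chi_\nu^2$, we get
\[
\rho_j(\Psi)/V(m)\to1\ \textrm{ in probability},\qquad V(m)=\frac{\nu+m}{\nu+m-q}.
\]

For $\eta\in(0,1)$, we have $V((1-\eta)n)\leq V^*/(1-\eta)$ and $V((1+\eta)n)\geq V^*/(1+\eta)$. Choose $\eta$ such that $(1+\eta)/(1-\eta)<1+\eps$ and $(1+\eta)^2(1-\eps)<1$. Theorem~\ref{th1}, with $\eta$ in place of $\eps$ and $m=\lfloor(1-\eta)n\rfloor$, gives (i). Theorem~\ref{th2}, with $\eta$ in place of $\eps$, gives (ii).
\end{proof}

\section{Technical lemma}\label{sec:lemmas}

The following lemma says that a measure is either carried by few balls of radius $r$, or has smoothed random projections whose tails are at least as heavy as those of a Gaussian law of variance $r^2+\tau^2$, down to exponentially small probabilities. Balls in $\rset^L$ are open and refer to the norm $\|z\|_L=\|z\|/\sqrt L$. We denote by $\varphi_\tau$ the density of $\mathcal N(0,\tau^2I_p)$.

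\begin{lemma}\label{lem:dichotomy}
Fix $p$, $R>0$, $\tau>0$ and $\delta\in(0,1)$. There is a constant $C=C(\delta)$ with the following property. Let $\lambda\to\infty$ and $L/\lambda\to\infty$. Let $0<r\leq R$, and let $a\in\rset^p$ satisfy $\|a\|^2\leq2(1-\delta)\lambda(r^2+\tau^2)$. With each probability measure $\mu$ on $\rset^L$ one can associate, measurably, a list of at most $e^{C\lambda}$ points such that at least one of the following holds.
\begin{enumerate}[label={\rm(\roman*)}]
\item The balls of radius $r$ centered at these points cover $\{\|z\|_L\leq R\}$, except for a set of $\mu$-measure at most $1/\lambda$.
\item Let $U$ be a uniformly distributed $L\times p$ matrix with orthonormal columns. With probability $1-o(1)$,
\[
f_U(y):=\int\varphi_\tau(y-U'z)\,d\mu(z)\geq e^{-(1-\delta/2)\lambda}\qquad\textrm{whenever }\|y-a\|\leq\lambda^{1/4}.
\]
\end{enumerate}
The term $o(1)$ is uniform in $\mu$, $r$ and $a$.
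\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dichotomy}]
Choose $\eta\in(0,1)$ with $(1-\delta)(1-\eta)^{-4}\leq1-3\delta/4$. Put
\[
r_1=(1-\eta)r,\qquad k=\lceil4/\eta^2\rceil,\qquad C=3k+4,\qquad\theta=e^{-3\lambda}.
\]

\emph{Step 1: the list.}
Restrict $\mu$ to $\{\|z\|_L\leq R\}$. As long as some ball of radius $r$ with a rational center has remaining mass greater than $e^{-C\lambda}$, take the first such ball in a fixed enumeration, add its center to the list and delete its mass. This stops after at most $e^{C\lambda}$ steps. By Fatou's lemma, every ball of radius $r$ then has remaining mass at most $e^{-C\lambda}$.

If the total remaining mass is at most $1/\lambda$, then (i) holds. Otherwise, let $\mu_1$ be the remaining measure, normalized to be a probability. Then $\mu\geq\mu_1/\lambda$, and
\begin{equation}\label{eq:smallballs}
\textrm{every ball of radius $r$ has $\mu_1$-measure at most }\lambda e^{-C\lambda}.
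\end{equation}

\emph{Step 2: two independent points are at distance at least $\sqrt2\,r_1$.}
Call $x$ \emph{heavy} if the ball of radius $\sqrt2\,r_1$ around $x$ has $\mu_1$-measure at least $\theta$. For a heavy $x$, let $\mu_x$ be $\mu_1$ conditioned on this ball, and let $c_x$ be its mean. By \eqref{eq:smallballs}, for large $\lambda$,
\[
\int\|z-c_x\|_L^2\,d\mu_x(z)\geq r^2\big(1-\lambda e^{-C\lambda}/\theta\big)\geq r_1^2.
\]
On the other hand,
\[
\|x-c_x\|_L^2+\int\|z-c_x\|_L^2\,d\mu_x(z)=\int\|z-x\|_L^2\,d\mu_x(z)\leq2r_1^2.
\]
Hence $\|x-c_x\|_L\leq r_1$.

We now use Maurey's sampling argument \citep{pisier}. The average of $k$ independent draws from $\mu_x$ has mean squared distance at most $2r^2/k$ from $c_x$. It is thus at distance less than $\eta r$ from $c_x$ with probability at least $1/2$. Consequently, the average $\overline z$ of $k$ independent draws from $\mu_1$ satisfies
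\[
\PP\big(\|x-\overline z\|_L<r\big)\geq\theta^k/2\qquad\textrm{for every heavy }x.
\]
Integrate over $x$ with respect to $\mu_1$, and apply \eqref{eq:smallballs} to the ball centered at $\overline z$. The heavy points have $\mu_1$-measure at most $2\lambda e^{-C\lambda}\theta^{-k}\leq\theta$. For independent draws $z_1,z_2$ from $\mu_1$, it follows that
\begin{equation}\label{eq:separation}
\PP\big(\|z_1-z_2\|_L<\sqrt2\,r_1\big)\leq2\theta.
\end{equation}

\emph{Step 3: the projection reaches a prescribed point.}
By rotational invariance in $\rset^p$, we may assume that $a=\|a\|e_1$. Put
\[
t=\frac{\|a\|\,r^2}{r^2+\tau^2},\qquad M=\Big\lceil\exp\Big(\frac{t^2}{2(1-\eta)^4r^2}\Big)\Big\rceil,
\]
and note that
\begin{equation}\label{eq:split}
\frac{t^2}{2r^2}+\frac{(\|a\|-t)^2}{2\tau^2}=\frac{\|a\|^2}{2(r^2+\tau^2)}\leq(1-\delta)\lambda.
\end{equation}
In particular $M\leq2e^\lambda$. Draw $z_1,\dots,z_M$ independently from $\mu_1$. By \eqref{eq:separation}, their mutual distances are all at least $\sqrt2\,r_1$, except with probability at most $M^2\theta=o(1)$. Fix such a sample.

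Let $G$ be an $L\times p$ standard Gaussian matrix with first column $G_1$, and let $\xi_i=G_1'z_i/\sqrt L$. The Sudakov--Fernique inequality \citep[Theorem~7.2.11]{vershynin} states that, of two centered Gaussian vectors, the one whose increments all have larger variances has the larger expected maximum. We compare $(\xi_i)$ with $M$ independent $\mathcal N(0,r_1^2)$ variables. For a constant $C_\eta$, this gives
\[
\PE\max_{i\leq M}\xi_i\geq r_1\big((1-\eta)\sqrt{2\log M}-C_\eta\big)\geq t-C_\eta R.
\]

The sequence $l\mapsto\PE\max_{i\leq l}\xi_i$ starts at $0$, and its increments are at most $\PE|\xi_{l+1}-\xi_1|\leq2R$. For some $l\leq M$, it is therefore within $(C_\eta+2)R$ of $t$. By the Gaussian Poincar\'e inequality, $\max_{i\leq l}\xi_i$ has variance at most $R^2$. Let $i^*$ be the index attaining this maximum. It is independent of the other columns of $G$, so
\[
\PE\big\|G'z_{i^*}/\sqrt L-te_1\big\|^2=O(1).
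\]

Take $U=G(G'G)^{-1/2}$. Since $(G'G/L)^{-1/2}=I+O_P(L^{-1/2})$ and $t=O(\sqrt\lambda)$, we obtain $\|U'z_{i^*}-te_1\|=O_P(1)$. With probability $1-o(1)$ over $U$ and the sample, one of the $M$ points thus satisfies $\|U'z_i-te_1\|\leq\lambda^{1/4}$. For all $U$ outside a set of probability $o(1)$, this event has conditional probability at least $1/2$. For such $U$, the union bound gives
\begin{equation}\label{eq:reach}
\mu_1\big\{z:\|U'z-te_1\|\leq\lambda^{1/4}\big\}\geq\frac1{2M}.
\end{equation}

\emph{Step 4: the density bound.}
Suppose that \eqref{eq:reach} holds and that $\|y-a\|\leq\lambda^{1/4}$. Then
\[
f_U(y)\geq\frac{(2\pi\tau^2)^{-p/2}}{2\lambda M}\exp\Big(-\frac{(\|a\|-t+2\lambda^{1/4})^2}{2\tau^2}\Big).
\]
By \eqref{eq:split} and the choice of $\eta$,
\[
-\log f_U(y)\leq(1-\eta)^{-4}(1-\delta)\lambda+o(\lambda)\leq(1-\delta/2)\lambda
\]
for large $\lambda$. This proves (ii).
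\end{proof}

\end{document}
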